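# A Critical Angle for the Hybrid Proximal Method in Vector Optimization with an Affine Auxiliary Operator

Claude

*Autonomous unpublished manuscript*

**Abstract** The hybrid approximate proximal method of Ceng, Mordukhovich and Yao alternates an extragradient step for an auxiliary variational inequality with a descent proximal step for a convex vector optimization problem. Its convergence theory requires a common solution of the two problems that dominates all the iterates. This paper asks what happens without such a point. We treat the exact method with constant parameters in a Hilbert space, assuming that the initial section of the objective is bounded and that the auxiliary problem is posed on the whole space for a monotone affine operator $x\mapsto Mx+q$. For every stepsize $\lambda>0$ with $\lambda\|M\|<1$, the steps tend to zero and all weak cluster points are fixed points of the method. The whole sequence converges weakly if the numerical range of $M-\lambda M^2$ lies in the sector of half-angle $\pi/3$. If this condition fails, $M$ has an infinite-dimensional kernel, and the objective space has dimension at least two, then for some $q$ and some Lipschitz objective neither the iterates nor their averages converge weakly. For scalar objectives no angle condition is needed.

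**Keywords** Vector optimization · Hybrid proximal algorithms · Auxiliary variational inequalities · Sectorial operators · Weak convergence

## 1 Introduction and Overview

We first recall how variational inequalities entered proximal methods for vector optimization. We then isolate the hypothesis on which the resulting convergence theory rests and describe what takes its place when it is removed.

Let $X$ be a real Hilbert space, and let $Y\ne\{0\}$ be a real Banach space ordered by a closed, convex, pointed cone $C$ with nonempty interior. Given a $C$-convex mapping $F:X\to Y\cup\{\infty_C\}$, the *section* of $F$ at $x\in\operatorname{dom}F$ is
$$\Omega(x):=\{y\in X\mid F(y)\preceq_C F(x)\}.$$
In the proximal method of Bonnel, Iusem and Svaiter [1], the iterate $x_{n+1}$ is a weakly efficient point of a quadratic regularization of $F$ over $\Omega_n:=\Omega(x_n)$. This *descent constraint* guarantees that no criterion ever deteriorates. Approximate variants were studied by Ceng and Yao [2].

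Ceng, Mordukhovich and Yao [3] added a monotone Lipschitz operator $A$ on a closed convex feasible set $\Omega$. Their *hybrid approximate proximal method* (HAPM) first makes a relaxed step of Korpelevich's extragradient method [4],
$$y_n=P_\Omega(x_n-\lambda_nAx_n),\qquad z_n=\gamma_nx_n+(1-\gamma_n)P_\Omega(x_n-\lambda_nAy_n), \tag{1}$$
and then a proximal step for $F$ over $\Omega\cap\Omega_n$ centered at $z_n$. Versions for efficient solutions and for cones with empty interior were developed in [5].

The convergence theorems of [3] assume that the weakly efficient set $VO(\Omega,F)$ meets the solution set $VI(\Omega,A)$ of the variational inequality. They also impose a quasicompleteness condition, called (A) there. Applied to sequences of the form $x_0,x,x,\dots$, that condition says that each common solution dominates *every* feasible point of $\Omega_0$. Thus the criteria do not conflict on the initial section. A common solution then belongs to all the sets $\Omega_n$, and Fejér-type estimates become available. This leads to the following question.

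*Does the hybrid method still converge when no common solution dominates its iterates?*

For two fixed resolvents, incompatibility does little harm: their alternation converges weakly whenever the composition has a fixed point [6]. The same is true of forward–backward iterations [7]. In HAPM, however, the constraint set shrinks in response to the iterates. Related work on moving constraints includes [8], where the dependence on time is prescribed, and [9], which concerns state-dependent sweeping processes. Last-iterate rates of order $n^{-1/2}$ for the extragradient method on a fixed set were proved in [10, 11]. We know of no earlier result that answers the question.

We answer it for the exact method with constant parameters, with $\Omega=X$, a monotone affine operator $Ax=Mx+q$, a stepsize $\lambda>0$ with $\lambda\|M\|<1$, and a bounded initial section. The objective may be nonsmooth and extended-valued, so it can carry constraints of its own. Let $\theta$ be the half-angle of the smallest sector about the positive real axis that contains the numerical range of $M-\lambda M^2$. In this setting we prove the following.

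- The steps are $O(n^{-1/2})$, and they are $O(n^{-1})$ if $\theta<\pi/2$. Every weak cluster point is a fixed point of the method.
- If $\theta\le\pi/3$, or if $\dim Y=1$, the iterates converge weakly.
- If $\theta>\pi/3$, $\dim Y\ge2$, and $\dim\ker M=\infty$, they fail to converge weakly for suitable $q$, $F$, and $x_0$.

By a theorem of Asplund [12], the inequality $\theta\le\pi/3$ means that $M-\lambda M^2$ is 3-cyclically monotone. The threshold is an effect of the partial order: it disappears for one criterion, and also when the sets $\Omega_n$ are frozen.

The restriction to affine operators cannot simply be dropped, as Example 3.2 shows. We do not treat errors or variable parameters. We obtain divergence in $\mathbb R^5$ for angles close to $\pi/2$, but we do not determine the critical angle in a fixed finite dimension.

Three ingredients are borrowed. The cocoercivity of the affine extragradient operator is in [10]. The comparison of a Lyapunov function at two cluster points follows the argument of Jang and Ryu [13] for Nesterov's method. Our construction of objectives is modeled on Torralba's interpolation of nested convex sets by sublevel sets; see [14].

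Section 2 states the algorithm and collects the linear algebra. Section 3 proves the rates, Sect. 4 proves weak convergence, and Sect. 5 shows that the angle $\pi/3$ is exact.

## 2 Problem Formulation and Preliminaries

We write $y\preceq_Cy'$ if $y'-y\in C$, and $y\prec_Cy'$ if $y'-y\in\operatorname{int}C$. A point $x$ is *weakly efficient* if no $y$ satisfies $F(y)\prec_CF(x)$. Let $C^+\subset Y^*$ be the positive polar cone.

A pair $(F,x_0)$ is called *admissible* if $F$ is $C$-convex, the function $\langle F(\cdot),z\rangle$ is lower semicontinuous for each $z\in C^+\setminus\{0\}$, $x_0\in\operatorname{dom}F$, and
$$D:=\operatorname{diam}\Omega(x_0)<\infty.$$
The sections of such a mapping are closed and convex, and $y\in\Omega(x)$ implies $\Omega(y)\subset\Omega(x)$.

The following *standing assumptions* are in force unless stated otherwise. The operator is $Ax=Mx+q$, where $M:X\to X$ is bounded, linear, and monotone, and $q\in X$. The parameters satisfy
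$$\lambda>0,\quad \lambda\|M\|<1,\quad \gamma\in[0,1),\quad \nu>0,\quad \hbar\in C^+,\quad\|\hbar\|=1 .$$

**Algorithm 1**

*Initialization:* Take an admissible pair $(F,x_0)$.

*Iterative Step:* Given $x_n$, put $y_n=x_n-\lambda Ax_n$ and $z_n=\gamma x_n+(1-\gamma)(x_n-\lambda Ay_n)$, and compute
$$x_{n+1}=\operatorname{argmin}\Big\{\langle F(x),\hbar\rangle+\frac\nu2\|x-z_n\|^2\ \Big|\ x\in\Omega_n\Big\}. \tag{2}$$

This is Algorithm 3 of [3] with $\Omega=X$, zero errors, and constant parameters; our $\nu$ is the number $\alpha_n\langle e_n,\hbar_n\rangle$ of that paper. We omit the stopping rule of [3], which freezes the sequence at a weakly efficient iterate. It is never triggered in our counterexamples.

Put
$$\varphi:=\nu^{-1}\langle F(\cdot),\hbar\rangle,\qquad B:=(1-\gamma)\lambda(I-\lambda M)A,\qquad N:=(1-\gamma)\lambda(M-\lambda M^2).$$
Then $z_n=x_n-Bx_n$, and $N$ is the linear part of $B$. Write $v_n:=x_{n+1}-x_n$. The strongly convex problem (2) has a unique solution, characterized by $x_{n+1}\in\Omega_n$ and
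$$\varphi(y)-\varphi(x_{n+1})+\langle v_n+Bx_n,\,y-x_{n+1}\rangle\ge0\quad\text{for all }y\in\Omega_n. \tag{3}$$
Consequently, $u\in\operatorname{dom}F$ is a fixed point of the iterative step if and only if
$$\varphi(y)-\varphi(u)+\langle Bu,y-u\rangle\ge0\quad\text{for all }y\in\Omega(u). \tag{4}$$
We call such points *equilibria*. An equilibrium with $Au=0$ minimizes $\varphi$ over its own section, so it is weakly efficient and solves both problems. In general an equilibrium is a compromise between them.

The *angle* $\theta(L)$ of a bounded monotone linear operator $L$ is the least $\theta\in[0,\pi/2)$ such that
$$|\langle Lx,y\rangle-\langle Ly,x\rangle|\le2\tan\theta\,\langle Lx,x\rangle^{1/2}\langle Ly,y\rangle^{1/2}\quad\text{for all }x,y\in X. \tag{5}$$
If there is no such $\theta$, we put $\theta(L):=\pi/2$. Evaluating the complexified form at $tx+\mathrm i\,t^{-1}y$ for $t>0$ shows that $\theta(L)$ is the half-angle described in Sect. 1. Note that $\theta(N)=\theta(M-\lambda M^2)$.

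**Proposition 2.1** (The Affine Extragradient Operator) *The operator $N$ is monotone. With $[x]:=\langle Nx,x\rangle^{1/2}$ and $\kappa:=\frac12(1-\gamma)(1+\lambda\|M\|)<1$, the following hold:*

(i) *$\|Nx\|^2\le2\kappa[x]^2$ for all $x\in X$;*

(ii) *$\ker M=\ker N=\{x\mid[x]=0\}\subset\ker N^*$;*

(iii) *$\theta(N)\le\max\{\theta(M),\arcsin(\lambda\|M\|)\}$.*

*Proof* Put $L:=\lambda M$, $\ell:=\|L\|$, $p:=Lx$, and $y:=x-p$. Then $(L-L^2)x=Ly=p-Lp$, and hence
$$\langle(L-L^2)x,x\rangle=\langle Ly,y\rangle+\langle p-Lp,p\rangle. \tag{6}$$
Since $\|p\|^2-\|Lp\|^2\ge(1-\ell^2)\|p\|^2$ and $\|p-Lp\|\le(1+\ell)\|p\|$, we have
$$2\langle p-Lp,p\rangle=\|p-Lp\|^2+\|p\|^2-\|Lp\|^2\ge\frac2{1+\ell}\|p-Lp\|^2.$$
This proves monotonicity and (i).

The equalities in (ii) follow from (i) and the invertibility of $I-L$. If $[x]=0$, then the positive operator $N+N^*$ also annihilates $x$, and so $N^*x=0$.

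Identity (6) remains valid after complexification. Its last term lies in the disc with center $\|p\|^2$ and radius $\ell\|p\|^2$, hence in the sector of half-angle $\arcsin\ell$. This gives (iii). □

By (i), replacing $\Omega_n$ by $\Omega_0$ in (2) produces an averaged nonexpansive iteration on a bounded closed convex set. That iteration converges weakly for every value of $\theta(N)$; see [7].

We also need the standard factorization of a sectorial form. Suppose that $\theta:=\theta(N)<\pi/2$. Let $R$ be the positive square root of $\frac12(N+N^*)$, so that $\|Rx\|=[x]$, and let $X_R$ be the closure of its range. By (5), there is a skew operator $J$ on $X_R$ with $\|J\|\le\tan\theta$ and
$$N=R(I+J)R.$$
Since $\|(I\pm J)w\|^2=\|w\|^2+\|Jw\|^2$, it follows that
$$\|I\pm J\|\le\frac1{\cos\theta},\qquad|\langle Nx,y\rangle|\le\frac{[x][y]}{\cos\theta}. \tag{7}$$

## 3 Rates and Cluster Points

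No point is known in advance to attract the iterates, so the estimates of this section compare the iterates only with one another. Put $\Omega_\infty:=\bigcap_n\Omega_n$ and $c:=1/(1-\kappa)$.

**Theorem 3.1** (Asymptotic Regularity without Common Solutions) *Under the standing assumptions, every sequence generated by Algorithm 1 has the following properties.*

(I) *The numbers $\|v_n\|$ are nonincreasing, and $\|v_n\|^2\le39cD^2/(n+1)$.*

(II) *Every weak cluster point $u$ lies in $\Omega_\infty$ and satisfies the inequality in (4) for all $y\in\Omega_\infty$. In particular, $u$ is an equilibrium.*

(III) *If $\theta:=\theta(N)<\pi/2$, then*
$$\|v_n\|\le\frac{20cD}{(n+1)\cos\theta},$$
*and for every weak cluster point $u$ we have*
$$\sum_{j\ge n}[v_j]^2=O(n^{-2}),\qquad\sum_{j\ge n}[v_j]=O(n^{-1/2}),\qquad[x_n-u]=O(n^{-1/2}). \tag{8}$$

Before the proof, we show that for a nonaffine operator the steps of HAPM need not tend to zero. This can happen with one criterion and with inactive projections in (1).

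**Example 3.2** (A Nonaffine Auxiliary Operator) Fix $\lambda\in(0,1)$, $\gamma\in[0,1)$, and $\nu>0$. By the intermediate value theorem, there is $\delta\in(0,\frac14)$ such that $t:=(1-\gamma)\lambda(1-\lambda\delta)$ satisfies $t(\delta^2+\frac1{16})=2\delta$. Then $\chi:=1-t(\delta+\frac{\mathrm i}4)$ has modulus one and differs from $1$.

In $\mathbb R^3=\mathbb C\times\mathbb R$, let $\Omega:=\{(w,h)\mid|w|\le2r,\ |h|\le1\}$ and
$$A(w,h):=\Big(\big(\delta+\mathrm i\min\{|h|/\lambda,\tfrac14\}\big)w,\ \tfrac14(1+h)\Big),\qquad F(w,h):=-\varepsilon h.$$
For $x,x'\in\Omega$ with $x-x'=(\Delta w,\Delta h)$, we have
$$\langle Ax-Ax',x-x'\rangle\ge\delta|\Delta w|^2-\frac{2r}\lambda|\Delta w||\Delta h|+\frac14|\Delta h|^2$$
and $\|Ax-Ax'\|\le(\frac12+\frac{2r}\lambda)\|x-x'\|$. So $A$ is strongly monotone and 1-Lipschitz on $\Omega$ when $r>0$ is small.

If $x_n=(w,0)$ with $|w|=r$, both projections in (1) are inactive, and
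$$y_n=\big((1-\lambda\delta)w,-\tfrac\lambda4\big),\qquad z_n=\big(\chi w,-(1-\gamma)\tfrac\lambda4(1-\tfrac\lambda4)\big).$$
For small $\varepsilon>0$, the proximal step over $\Omega\cap\{h\ge0\}$ returns $(\chi w,0)$. The iterates therefore rotate forever with constant step length, and none of them minimizes $F$ on $\Omega$.

*Proof of Theorem 3.1* Write $a_n:=\|v_n\|\le D$. Whenever $a_m>0$, put $k(m):=\lceil2D/a_m\rceil$, so that $2D\le k(m)a_m\le3D$.

**Step 1:** *Comparison of consecutive steps.* Add (3) at index $n$ with $y=x_{n+2}$ to (3) at index $n+1$ with $y=x_{n+1}$. The values of $\varphi$ cancel, and we get
$$\|v_{n+1}\|^2\le\langle v_n-Nv_n,v_{n+1}\rangle. \tag{9}$$
By Proposition 2.1(i), this implies
$$a_{n+1}^2+\|v_{n+1}-v_n+Nv_n\|^2\le\|v_n-Nv_n\|^2\le a_n^2-2(1-\kappa)[v_n]^2. \tag{10}$$
In particular, $\{a_n\}$ is nonincreasing. Moreover, $\|v_{n+1}-v_n\|\le\|v_{n+1}-v_n+Nv_n\|+\sqrt{2\kappa}\,[v_n]$. Hence (10) and the Cauchy–Schwarz inequality give
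$$\|v_{n+1}-v_n\|^2\le c\,(a_n^2-a_{n+1}^2). \tag{11}$$

**Step 2:** *The general rate.* Let $a_m>0$ and $k=k(m)$. By (11),
$$ka_m\le\|x_{m+k}-x_m\|+\sum_{j=0}^{k-1}\|v_{m+j}-v_m\|\le D+k\sqrt{ck\,(a_m^2-a_{m+k}^2)}.$$
Thus $a_m^2-a_{m+k}^2\ge a_m^2/(4ck)$. If $a_{m+k}>0$, it follows that
$$a_{m+k}^{-2}-a_m^{-2}\ge\frac1{4cka_m^2}\ge\frac k{36cD^2}.$$
Now fix $n$ with $a_n>0$. Starting from $0$, make the jumps $m\mapsto m+k(m)$, and let $m$ be the last index reached that does not exceed $n$. Summation gives $m\le36cD^2/a_m^2$. Therefore
$$n+1\le m+k(m)\le39cD^2/a_m^2\le39cD^2/a_n^2,$$
which proves (I).

**Step 3:** *Weak cluster points.* The sets $\Omega_n$ are nested and weakly closed, so a weak cluster point $u$ belongs to $\Omega_\infty$. From (3) and the bound $\|v_n-Nv_n\|\le a_n$ we obtain
$$\varphi(x_{n+1})+\langle Bx_{n+1},x_{n+1}-y\rangle\le\varphi(y)+Da_n\quad\text{for all }y\in\Omega_n. \tag{12}$$
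The function $x\mapsto\varphi(x)+\langle Bx,x-y\rangle$ is convex and lower semicontinuous, hence weakly lower semicontinuous. Passing to the limit in (12) for $y\in\Omega_\infty$ proves (II), because $\Omega(u)\subset\Omega_\infty$.

**Step 4:** *The rate for sectorial operators.* Again let $a_m>0$ and $k=k(m)$. Take (3) at index $m$ with $y=x_{m+k+1}$, and add (3) at each index $j=m+1,\dots,m+k$ with $y=x_j$. This gives
$$\sum_{j=m+1}^{m+k}a_j^2\le\langle v_m,x_{m+k+1}-x_{m+1}\rangle-\sum_{m\le l<j\le m+k}\langle Nv_l,v_j\rangle.$$
Each index occurs in $k$ of the pairs $(l,j)$. With $\Theta:=c/(4\cos\theta)$, we deduce from (7) and (10) that
$$ka_{m+k+1}^2\le Da_m+\frac k{2\cos\theta}\sum_{j=m}^{m+k}[v_j]^2\le\frac k2a_m^2+k\Theta\,(a_m^2-a_{m+k+1}^2).$$
Consequently,
$$a_{m+k+1}\le\Big(1-\frac1{4(1+\Theta)}\Big)a_m.$$
Repeat the argument of Step 2 with the jumps $m\mapsto m+k(m)+1$. Their lengths are at most $4D/a_m$, and these bounds grow geometrically. If $m$ is the last index reached that does not exceed $n$, summation gives
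$$n+1\le\frac{16(1+\Theta)D}{a_m}\le\frac{20cD}{a_n\cos\theta}.$$

The first estimate in (8) now follows from (10). The second follows from the first by the Cauchy–Schwarz inequality on the blocks $2^ln\le j<2^{l+1}n$. Finally, the seminorm $[\cdot]$ is weakly lower semicontinuous, and so $[x_n-u]\le\sum_{j\ge n}[v_j]$. □

## 4 Weak Convergence up to the Critical Angle

Steps of order $1/n$ need not be summable, so Theorem 3.1 leaves room for a slow drift along $\ker M$. The next theorem excludes this drift.

**Theorem 4.1** (Weak Convergence without Common Solutions) *In addition to the standing assumptions, suppose that one of the following holds:*

(a) *$\theta(M-\lambda M^2)\le\pi/3$;*

(b) *$\dim Y=1$.*

*Then, for every admissible pair $(F,x_0)$, the sequence generated by Algorithm 1 converges weakly to an equilibrium.*

*Proof* The sequence is bounded. By Theorem 3.1(II), it suffices to show that it has only one weak cluster point.

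**Step 1:** *Quantities attached to a cluster point.* For a weak cluster point $u$, define
$$d_n:=x_n-u,\qquad h_n=h_n(u):=\varphi(x_n)-\varphi(u)+\langle Bu,d_n\rangle.$$
The numbers $h_n$ may be negative, since $x_n$ need not belong to $\Omega_\infty$. Taking $y=x_n$ and $y=u$ in (3), we obtain
$$h_{n+1}-h_n\le-\|v_n\|^2-\langle Nd_n,v_n\rangle, \tag{13}$$
$$\tfrac12\|d_{n+1}\|^2-\tfrac12\|d_n\|^2+h_{n+1}\le-\tfrac12\|v_n\|^2-\langle Nd_n,d_n+v_n\rangle. \tag{14}$$

Let $u'$ be another weak cluster point. We record two facts.

First, if $[u-u']=0$, then $h_n(u)=h_n(u')$ for all $n$. Indeed, $Bu=Bu'$ in this case, and Theorem 3.1(II), applied at both points, gives $\varphi(u')-\varphi(u)+\langle Bu,u'-u\rangle=0$.

Second, if $\|x_n-u\|^2-\|x_n-u'\|^2$ converges, then $u=u'$. Indeed, this expression is affine in $x_n$, so it has the subsequential limits $\pm\|u-u'\|^2$.

Assume (a) in Steps 2–4. Then (8) holds, and (7) holds with the constant $2$.

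**Step 2:** *A lower bound for $h_n$.* By (13), we have $h_n\ge h_m-2\sum_{j\ge n}[d_j][v_j]$ for $m>n$. Along a subsequence converging weakly to $u$, lower semicontinuity gives $\liminf h_m\ge0$. By (8), the sum is $O(1/n)$. Hence $\{nh_n\}$ is bounded below, and so is
$$E_n(u):=\tfrac12\|d_n\|^2+nh_n+\tfrac{n^2}2\|v_{n-1}\|^2,\qquad n\ge1.$$

**Step 3:** *The energy inequality.* Inequality (9), at index $n-1$, can be written as
$$\tfrac12\|v_n\|^2-\tfrac12\|v_{n-1}\|^2\le-\tfrac12\|v_n-v_{n-1}\|^2-\langle Nv_{n-1},v_n\rangle.$$
Multiply this by $n^2$, and add (14) and $n$ times (13). With $\xi:=nv_{n-1}$ and $\xi':=n(v_n-v_{n-1})$, the result is
$$E_n-E_{n+1}\ge\Big\{[d_n]^2+\langle Nd_n,\xi\rangle+[\xi]^2\Big\}+\langle N(d_n+\xi),\xi'\rangle+\tfrac12\|\xi'\|^2+\langle Nd_n,v_n\rangle. \tag{15}$$
Put $U:=I+J$, $w_n:=Rd_n$, and $\eta:=R\xi+\frac12Uw_n\in X_R$. The expression in braces equals
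$$\|\eta\|^2+\|w_n\|^2-\tfrac14\|Uw_n\|^2.$$
It is at least $\|\eta\|^2$, because $\|U\|\le1/\cos(\pi/3)=2$. This is where the value $\pi/3$ is needed.

Next, put $P:=U(I-\frac12U)=\frac12(I+J)(I-J)$. Then $\|P\|\le2$ and
$$N(d_n+\xi)=RU\eta+RPw_n.$$
Proposition 2.1(i) gives $\|RURx\|^2\le2\|Rx\|^2$ for all $x$. By density, $\|RU\eta\|^2\le2\|\eta\|^2$, and therefore
$$\|\eta\|^2+\langle RU\eta,\xi'\rangle+\tfrac12\|\xi'\|^2\ge0.$$
Thus (15) reduces to
$$E_n-E_{n+1}\ge n\langle Pw_n,Rv_n-Rv_{n-1}\rangle-2[d_n][v_n]. \tag{16}$$

**Step 4:** *Convergence under* (a). Put $\rho_n:=n\langle Pw_n,Rv_{n-1}\rangle$. By (8), $\rho_n=O(n^{-1/2})$. Since $w_{n+1}=w_n+Rv_n$, we have
$$n\langle Pw_n,Rv_n\rangle=\rho_{n+1}-\langle Pw_{n+1},Rv_n\rangle-n\langle PRv_n,Rv_n\rangle.$$
Substituting this into (16) yields
$$E_{n+1}+\rho_{n+1}\le E_n+\rho_n+2\big([d_n]+[d_{n+1}]\big)[v_n]+2n[v_n]^2.$$
The last two terms are summable by (8); note that $\sum_{n\ge1}n[v_n]^2=\sum_{n\ge1}\sum_{j\ge n}[v_j]^2$. Together with Step 2, this shows that $E_n(u)$ has a finite limit.

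For two weak cluster points $u$ and $u'$, estimate (8) gives $[u-u']=0$. By the first fact of Step 1,
$$2E_n(u)-2E_n(u')=\|x_n-u\|^2-\|x_n-u'\|^2.$$
By the second fact, $u=u'$.

**Step 5:** *Convergence under* (b). Now $\Omega_n=\{x\mid\varphi(x)\le\varphi(x_n)\}$. We claim that some weak cluster point $u$ satisfies $h_n(u)\ge0$ for all large $n$.

If $\varphi(x_n)$ is eventually constant, then $x_n\in\Omega_\infty$ for large $n$, and the claim follows from Theorem 3.1(II). Otherwise $\varphi(x_{n+1})<\varphi(x_n)$ for infinitely many $n$. For such an $n$ and any $y\in\Omega_0$, the point $x_{n+1}+t(y-x_{n+1})$ lies in $\Omega_n$ when $t>0$ is small. By convexity, (3) and (12) then hold for all $y\in\Omega_0$. Let $u$ be a weak cluster point of the corresponding iterates $x_{n+1}$. Passing to the limit in (12) with $y=x_m$ gives $h_m(u)\ge0$ for every $m$, and the claim is proved.

For this $u$ and large $n$, inequality (14) and Proposition 2.1(i) give
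$$\|d_{n+1}\|^2\le\|d_n\|^2-2[d_n]^2+\|Nd_n\|^2\le\|d_n\|^2-2(1-\kappa)[d_n]^2.$$
So $\|x_n-u\|$ converges and $[x_n-u]\to0$. Any other weak cluster point $u'$ therefore satisfies $[u-u']=0$, and hence $h_n(u')=h_n(u)\ge0$ for large $n$. The same estimate shows that $\|x_n-u'\|$ converges. By Step 1, $u=u'$. □

## 5 Divergence beyond the Critical Angle

We now prove a converse to Theorem 4.1. It applies to each individual operator $M$ with infinite-dimensional kernel and to each choice of the parameters.

**Theorem 5.1** (Failure of Weak Convergence) *There is an absolute constant $\theta_*\in(\pi/3,\pi/2)$ with the following property. Let $M,\lambda,\gamma,\nu,\hbar$ satisfy the standing assumptions, let $\dim Y\ge2$, and suppose that one of the following holds:*

(a) *$\theta(M-\lambda M^2)>\pi/3$ and $\dim\ker M=\infty$;*

(b) *$\theta(M-\lambda M^2)>\theta_*$ and $\dim\ker M\ge3$.*

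*Then there are $q\in X$ and an admissible pair $(F,x_0)$, with $F:X\to Y$ Lipschitz continuous, such that no iterate of Algorithm 1 is weakly efficient and neither the iterates nor their Cesàro means converge weakly.*

**Corollary 5.2** (Characterization of Convergence) *Let $M,\lambda,\gamma,\nu,\hbar$ satisfy the standing assumptions, with $\dim Y\ge2$ and $\dim\ker M=\infty$. Then Algorithm 1 converges weakly for every $q\in X$ and every admissible pair if and only if*
$$\theta(M-\lambda M^2)\le\pi/3.$$
*This condition holds if $\theta(M)\le\pi/3$ and $\lambda\|M\|\le\sqrt3/2$. If $\theta(M)>\pi/3$, it fails for all sufficiently small $\lambda>0$.*

*Proof* Combine Theorems 4.1 and 5.1 with Proposition 2.1(iii). For the last assertion, a pair $x,y$ that violates (5) for $L=M$ and $\theta=\pi/3$ also violates it for $L=M-\lambda M^2$ when $\lambda$ is small. □

**Example 5.3** (Only Long Steps Are Safe) On $\mathbb R^2\times\ell^2$, let $M(a,b,z):=(b,-a,0)$. On the first factor, $M-\lambda M^2$ is $\lambda I$ plus a rotation by a right angle, so $\tan\theta(M-\lambda M^2)=1/\lambda$. Let $\dim Y\ge2$ and $0<\lambda<1$. Then convergence for all $q$ and all admissible pairs holds exactly when $\lambda\ge1/\sqrt3$. Replacing $\ell^2$ by $\mathbb R^3$, we obtain divergent instances in $\mathbb R^5$ for every $\lambda<\cot\theta_*$.

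The proof of Theorem 5.1 constructs a sequence first and an objective afterwards. The objective consists of two criteria that take turns in blocking the motion.

**Proposition 5.4** (Realization by Two Criteria) *Let the standing assumptions hold with $\dim Y\ge2$. Let $\{x_n\}_{n\ge0}\subset X$ be bounded, and put $p_n:=x_{n+1}-x_n+Bx_n$. Suppose that, for every $n$,*
$$\langle p_n,x_{n+1}-x_n\rangle=0,\qquad\inf_{m\ge n+2}\langle p_n,x_m-x_{n+1}\rangle>0. \tag{17}$$
*Then there is a Lipschitz mapping $F:X\to Y$ such that $(F,x_2)$ is admissible, Algorithm 1 started at $x_2$ generates $x_2,x_3,\dots$, and none of these points is weakly efficient.*

*Proof* Choose a two-dimensional subspace of $Y$ that meets $\operatorname{int}C$. Its intersection with $C$ is generated by two linearly independent vectors $b_1,b_2$, and $t_1b_1+t_2b_2\in\operatorname{int}C$ whenever $t_1,t_2>0$. Put $\mu_i:=\langle b_i,\hbar\rangle/\nu\ge0$.

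Define $\ell_n(x):=\langle p_n,x_{n+1}-x\rangle$, and for $n\ge1$ put $g_n:=\max\{\ell_{n-1},\ell_n\}$. By (17), there are $\varepsilon_n>0$ such that
$$g_n(x_n)=g_n(x_{n+1})=0,\qquad g_n(x_m)\le-\varepsilon_n\quad\text{for }m\ge n+2.$$
Let $L_0>0$ bound all the Lipschitz constants of the $g_n$ and all the numbers $|g_n(x_m)|$. Recursively choose a decreasing sequence $c_n\in(0,1]$ with $(\mu_1+\mu_2)c_n\le1$ such that the levels $\sigma_n:=c_n\varepsilon_n$ satisfy $\sigma_n+L_0c_n\le\sigma_{n-1}$ for $n\ge2$. With $r:=\sup_n\|x_n\|$, set
$$f_i(x):=\max\Big\{\|x\|-r,\ \sup_{n\ge1,\ n\equiv i\ (\mathrm{mod}\ 2)}\big(\sigma_n+c_ng_n(x)\big)\Big\},\qquad i=1,2,$$
and $F:=f_1b_1+f_2b_2$. The functions $f_i$ are finite, convex, Lipschitz, and coercive. Moreover, $F(y)\preceq_CF(x)$ if and only if $f_i(y)\le f_i(x)$ for $i=1,2$. So $(F,x_2)$ is admissible.

Let $n\equiv i\pmod 2$, and evaluate the supremum at $x_n$ or $x_{n+1}$. The terms with index $j\le n-2$ are nonpositive, while those with $j\ge n+2$ are at most $\sigma_{j-1}<\sigma_n$. Hence
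$$f_i(x_n)=f_i(x_{n+1})=\sigma_n.$$
For $n\ge2$, the other criterion $f_{3-i}$ drops from $\sigma_{n-1}$ at $x_n$ to $\sigma_{n+1}$ at $x_{n+1}$. Thus $x_{n+1}\in\Omega(x_n)$ and $F(x_{n+2})\prec_CF(x_n)$.

It remains to verify (3). Let $y\in\Omega(x_n)$. Then $\sigma_n+c_n\ell_n(y)\le f_i(y)\le\sigma_n$, so $\ell_n(y)\le0$. Since $\ell_n$ occurs in both $g_n$ and $g_{n+1}$, we have
$$f_i(y)-f_i(x_{n+1})\ge c_n\ell_n(y),\qquad f_{3-i}(y)-f_{3-i}(x_{n+1})\ge c_{n+1}\ell_n(y)\ge c_n\ell_n(y).$$
Therefore $\varphi(y)-\varphi(x_{n+1})\ge(\mu_1+\mu_2)c_n\ell_n(y)\ge\ell_n(y)$, which is (3). □

*Proof of Theorem 5.1* The sequence will have three orthogonal components: a shrinking spiral on which $N$ acts, a nonconvergent curve in $\ker M$, and a small displacement in one further kernel direction.

Put $\alpha:=\sqrt3/2$ and $\zeta:=-\frac12+\mathrm i\alpha$, so that $|\zeta|=1$. For $\tau\ge0$, define
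$$G(\tau):=\int_0^\tau|1-e^{\zeta t}|^2\,dt=\tau-e^{-\tau}+e^{-\tau/2}(\cos\alpha\tau-\sqrt3\sin\alpha\tau),$$
$$H(\tau):=\alpha(1-e^{-\tau})-e^{-\tau/2}\sin\alpha\tau=e^{-\tau/2}\big(2\alpha\sinh(\tau/2)-\sin\alpha\tau\big).$$
Both functions are positive for $\tau>0$. Also $G(\tau)\sim\tau^3/3$ as $\tau\to0$, and $G(\tau)-\tau\ge-3e^{-\tau/2}$. Since $H(\tau)\to\alpha$ as $\tau\to\infty$, the number $H_*:=\inf_{\tau\ge1}H(\tau)$ is positive. We take
$$\theta_*:=\arctan(\sqrt3+5/H_*).$$

Fix a unit vector $\mathbf e\in\ker M$ and put $q:=\mathbf e/((1-\gamma)\lambda)$. Then $Bx=Nx+\mathbf e$.

**Step 1:** *A plane with a large angle.* Let $\theta_0:=\pi/3$ in case (a) and $\theta_0:=\theta_*$ in case (b). Some pair $x,y$ violates (5) for $L=N$ and $\theta=\theta_0$. By Proposition 2.1(ii), projecting $x$ and $y$ onto $(\ker M)^\perp$ changes neither side of (5), so we may assume that they lie in that subspace.

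These vectors are linearly independent, and $[\cdot]$ is a Euclidean norm on their span. In a $[\cdot]$-orthonormal basis of this plane, the skew part of the form $\langle N\cdot,\cdot\rangle$ is a multiple of the determinant. The multiple has absolute value $\omega>\tan\theta_0$, because $|\det(x,y)|\le[x][y]$. With a suitable orientation, we obtain a real-linear map $\iota:\mathbb C\to(\ker M)^\perp$ such that
$$\langle N\iota z,\iota z'\rangle=\operatorname{Re}\big((1-\mathrm i\omega)z\overline{z'}\big). \tag{18}$$
Put $\delta:=\omega-\sqrt3>0$. In case (b) we have $\delta H_*>5$.

**Step 2:** *A curve in the kernel.* We seek a smooth curve $s:\mathbb R\to\ker M\cap\mathbf e^\perp$, bounded together with each of its derivatives, such that $\langle s(t),s(t+\tau)\rangle=K(\tau)$ does not depend on $t$. For such a curve, put
$$S:=\|s'\|^2=-K''(0),\qquad\beta:=\tfrac12+\omega\alpha-S,$$
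$$\Phi(\tau):=\operatorname{Re}\big((1-\mathrm i\omega)(e^{\bar\zeta\tau}-1)\big)-K'(\tau)+\beta(1-e^{-\tau}). \tag{19}$$
Substituting $\omega=\sqrt3+\delta$, we find
$$\Phi(\tau)=G(\tau)-\tau+\delta H(\tau)-(S-1)(1-e^{-\tau})-K'(\tau).$$
We require that
$$S>1\qquad\text{and}\qquad\inf_{\tau\ge\tau_0}\Phi(\tau)>0\quad\text{for every }\tau_0>0. \tag{20}$$
In both cases we use the function $Q(\tau):=\sin\tau-1+e^{-\tau}$. It satisfies $Q\ge-2$ on $[0,\infty)$, and $Q(\tau)\ge\frac{\tau^2}2-\frac{\tau^3}3\ge\frac{\tau^2}6$ on $[0,1]$.

*Case* (a). Put $\varepsilon:=\delta H_*/8$. Choose $\tau_1\ge1$ with $3e^{-\tau_1/2}\le\delta H_*/2$, and then $b>0$ with $G(\tau)\ge b^2\tau^3/2$ on $[0,\tau_1]$. Embed $L^2(\mathbb R)\times\mathbb R^2$ isometrically in $\ker M\cap\mathbf e^\perp$. With $\psi(r):=(2/\pi)^{1/4}e^{-r^2}$, let
$$s(t):=\big(b^{-1}\psi(\cdot-bt),\ \sqrt\varepsilon\cos t,\ \sqrt\varepsilon\sin t\big).$$
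Then $K(\tau)=b^{-2}e^{-b^2\tau^2/2}+\varepsilon\cos\tau$ and $S=1+\varepsilon$, so that
$$\Phi(\tau)=\Big\{G(\tau)-\tau\big(1-e^{-b^2\tau^2/2}\big)\Big\}+\delta H(\tau)+\varepsilon Q(\tau).$$
The expression in braces is nonnegative on $[0,\tau_1]$ and at least $-\delta H_*/2$ on $[\tau_1,\infty)$. Hence $\Phi(\tau)\ge\varepsilon\tau^2/6$ on $[0,1]$ and $\Phi\ge\delta H_*/4$ on $[1,\infty)$. This proves (20).

*Case* (b). Take $s(t):=\sqrt2(\cos t,\sin t)$ in a plane contained in $\ker M\cap\mathbf e^\perp$. Then $S=2$ and
$$\Phi(\tau)=G(\tau)+(\sin\tau-\tau)+Q(\tau)+\delta H(\tau).$$
On $(0,1]$ we have $\Phi\ge G>0$, because $\sin\tau-\tau\ge-\tau^3/6$. On $[1,\infty)$ we have $G(\tau)-\tau\ge-2$, and so $\Phi\ge\delta H_*-5>0$. Again (20) holds.

**Step 3:** *Definition of the sequence.* For $t\ge1$, put
$$w(t):=\iota(t^\zeta),\qquad\tilde s(t):=s(\ln t).$$
Their derivatives of order $j\ge0$ are $O(t^{-j-1/2})$ and $O(t^{-j})$, respectively. Here and below, the implied constants do not depend on the indices or on the number $\tau_0$ chosen in Step 4. Both $w(t)$ and $Nw(t)$ are orthogonal to $\ker M$, and $N\tilde s(t)=0$.

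Let $\xi_n:=w(n)+\tilde s(n)$ and $\Delta_n:=\xi_{n+1}-\xi_n$. Taylor's formula and (18) give
$$\|\Delta_n\|^2=Sn^{-2}+O(n^{-3}),\qquad\langle N\xi_n,\Delta_n\rangle=-(\tfrac12+\omega\alpha)n^{-2}+O(n^{-3}).$$
For large $n$, the equation $t^2+t+\langle\Delta_n+N\xi_n,\Delta_n\rangle=0$ therefore has a root
$$t_n=\beta n^{-2}+O(n^{-3}).$$
Define the bounded sequence
$$x_n:=\xi_n-\Big(\sum_{j\ge n}t_j\Big)\mathbf e.$$
Then $v_n=\Delta_n+t_n\mathbf e$ and $p_n=\Delta_n+N\xi_n+(1+t_n)\mathbf e$. The choice of $t_n$ says exactly that $\langle p_n,v_n\rangle=0$, which is the first condition in (17).

It remains to bound $\Gamma(n,m):=\langle p_n,x_m-x_{n+1}\rangle$ from below for $m\ge n+2$.

**Step 4:** *Nearby indices.* Since $\langle p_l,v_l\rangle=0$, we have
$$\Gamma(n,m)=\sum_{l=n+1}^{m-1}\langle p_n-p_l,v_l\rangle=\sum_{n\le j<l<m}\langle p_j-p_{j+1},v_l\rangle. \tag{21}$$
Let $0<\tau_0\le1$ and $j\le l\le e^{\tau_0}j$. Then
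$$\begin{aligned}\langle p_j-p_{j+1},v_l\rangle&=-\langle N\Delta_j,\Delta_l\rangle-\langle\Delta_{j+1}-\Delta_j,\Delta_l\rangle-(t_{j+1}-t_j)t_l\\&=-\langle Nw'(j),w'(l)\rangle-\langle\tilde s''(j),\tilde s'(l)\rangle+O(j^{-4}).\end{aligned}$$
By (18) and $|\zeta|=1$, the first inner product in the last line is $j^{-3}(1+O(\tau_0))$. Since $\tilde s''(j)=j^{-2}(s''-s')(\ln j)$ and $\langle s'',s'\rangle=0$, the second is $j^{-3}(-S+O(\tau_0))$. Hence
$$\langle p_j-p_{j+1},v_l\rangle=j^{-3}\big(S-1+O(\tau_0)+O(j^{-1})\big).$$
As $S>1$, we can fix $\tau_0$ so small that this quantity is positive for all large $j$. By (21), for all large $n$,
$$\Gamma(n,m)>0\quad\text{whenever }n+2\le m\le e^{\tau_0}n. \tag{22}$$

**Step 5:** *Distant indices.* Put $\tau:=\ln(m/n)$. The number $\Gamma(n,m)$ is the sum of the following three terms, which we estimate uniformly in $m\ge n+2$:
$$\begin{aligned}\langle N\xi_n,\xi_m-\xi_{n+1}\rangle&=n^{-1}\operatorname{Re}\big((1-\mathrm i\omega)(e^{\bar\zeta\tau}-1)\big)+O(n^{-2}),\\ \langle\Delta_n,\xi_m-\xi_{n+1}\rangle&=-n^{-1}K'(\tau)+O(n^{-2}),\\(1+t_n)\sum_{j=n+1}^{m-1}t_j&=n^{-1}\beta(1-e^{-\tau})+O(n^{-2}).\end{aligned}$$
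The first line follows from (18). The second uses the boundedness of $s$, the identity $\langle s'(t),s(t+\tau)-s(t)\rangle=-K'(\tau)$, and the fact that $w$ contributes only $O(n^{-3/2}n^{-1/2})$. The third follows from the expansion of $t_j$. In view of (19),
$$\Gamma(n,m)=n^{-1}\Phi(\tau)+O(n^{-2}).$$
By (20), for all large $n$ the infimum of $\Gamma(n,m)$ over $m\ge e^{\tau_0}n$ is positive. For each such $n$, the finitely many remaining values of $m$ are covered by (22). Thus (17) holds for all large $n$.

**Step 6:** *Conclusion.* Discard finitely many terms and apply Proposition 5.4. A tail of $\{x_n\}$ is then generated by Algorithm 1 for a Lipschitz objective with bounded sections, and it contains no weakly efficient point.

Identify the plane carrying the circular part of $s$ with $\mathbb C$. The orthogonal projection of $x_n$ onto this plane is a fixed positive multiple of $n^{\mathrm i}=e^{\mathrm i\ln n}$. This sequence does not converge. Neither do its Cesàro means, since
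$$\frac1n\sum_{j\le n}j^{\mathrm i}=\frac{n^{\mathrm i}}{1+\mathrm i}+o(1).$$
The theorem is proved. □

**Remark 5.5** (Joint Solvability Does Not Suffice) In the above construction the equation $Ax=0$ has no solution. A small modification gives divergence in the setting of [3] even though a common solution exists.

Take case (a) with $\gamma\in(0,1)$. Construct $f_1,f_2$ for the cone $\mathbb R^2_+$ and the weight $(1,0)$, leaving a unit vector $\mathbf e'\in\ker M$ orthogonal to $\mathbf e$ and to all the iterates. Now let
$$F(x):=\big(f_1(x),f_2(x),|\langle\mathbf e',x\rangle-1|\big),\qquad C:=\mathbb R^3_+,\qquad\hbar:=(1,0,0).$$
Put $\Omega:=\{x\mid\langle\mathbf e,x\rangle\ge-\varrho\}$, with $\varrho>0$ so large that $\Omega$ contains the initial section and the projections in (1) are inactive along the sequence.

The third criterion is constant along the iterates, so Algorithm 3 of [3], with zero errors, generates the same sequence. It never stops, because $F(x_{n+2}+t\mathbf e')\prec_CF(x_n)$ for small $t>0$. On the other hand, the point $\mathbf e'-\varrho\mathbf e$ minimizes the third criterion and solves the variational inequality, so it belongs to $VO(\Omega,F)\cap VI(\Omega,A)$. Hence condition (A) in [3, Theorem 5.1] cannot be omitted, nor can it be replaced by boundedness of the initial section.
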